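# Output-input stability of square affine systems does not imply stabilizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Output-input stability is a robust form of the minimum-phase property. For control-affine systems with as many outputs as inputs, it is known to imply global stabilizability when there is one input, or when the nonlinear structure algorithm is globally regular. We show that the implication is false in general. Every smooth system $\dot z=F(z)$ with a locally asymptotically stable equilibrium, even one with finite escape times, is an uncontrolled subsystem of a smooth output-input stable affine system with two inputs and two outputs. With five inputs and outputs, the estimate can be extended to all locally bounded measurable inputs that produce sufficiently smooth outputs. The examples are $\mathcal C^\infty$ but not analytic, and their estimate can include any prescribed number of input derivatives. In the other direction, for a smooth square system with $n$ states and a zero-output equilibrium at the origin, including $2n-1$ input derivatives guarantees global asymptotic controllability without rank assumptions. The number of derivatives required thus grows linearly with $n$.

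## 1 Introduction

A square invertible linear system with stable zeros is stabilizable, because an unstable mode that the input cannot reach would be a zero. For nonlinear systems, the minimum-phase property of Byrnes and Isidori [1] concerns only motions with zero output, and it does not guarantee global stabilizability. The notion of *output-input stability*, due to Liberzon, Morse and Sontag [7], constrains all motions: the state and the input must be bounded in terms of the output and finitely many of its derivatives, up to a decaying transient. This suggests a simple design. One drives the output to zero, and the state follows. The question is whether the first step can always be carried out.

For single-input, single-output affine systems it can, since output-input stability forces a uniform relative degree [7, Theorem 1 and Proposition 1]. For multivariable affine systems, Liberzon [5] characterized output-input stability by means of Hirschorn's structure algorithm [3] under global regularity assumptions, and showed by examples that these assumptions are not necessary. In [6] he constructed a stabilizing feedback for square systems, assuming global regularity of Singh's algorithm [10] and a surjectivity condition. Liu [8] recently removed the surjectivity condition, keeping the regularity. The designs of [11, 12] also rest on structural hypotheses.

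To our knowledge, it has remained unknown whether output-input stability alone makes a square affine system stabilizable. Both restrictions belong in the question. With extra outputs one can measure the whole state of an unstabilizable system. The nonaffine system $\dot y=y^2+u^2$ is output-input stable, yet cannot be steered to zero from $y>0$.

We show that the answer is negative for smooth systems, already with two inputs. Any dynamics with a locally asymptotically stable equilibrium can be present without being affected by the input. The construction uses one channel that is singular at isolated times, and a second channel that stores the squared amplitude of the singular mode in a state variable. A bound on the state then bounds the inputs. Trajectories can pass a singularity only with zero amplitude, and we arrange that passing two in succession requires a large output. The use of a nonlinear function of a signal to detect its singular part was suggested by Joris's theorem [4] that a function with smooth square and cube is smooth.

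We also determine, up to a constant factor, how many input derivatives must be added to the estimate to guarantee that the state can be steered to zero. Section 2 contains definitions and two auxiliary constructions, and Section 3 studies the singular channel. The main result is proved in Section 4, and its positive counterpart in Section 5.

## 2 Background and preliminary results

We consider systems

$$\dot x=f(x,u),\qquad y=h(x) \tag{1}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Throughout, $f$ and $h$ are smooth ($\mathcal C^\infty$), $f(0,0)=0$, and $h(0)=0$. The system is *affine* if $f$ is affine in $u$. We write $D=d/dt$ and $\mathbf y^N=(y,\dot y,\dots,y^{(N)})$, define $\mathbf u^k$ similarly, and let $\|\cdot\|_{[a,b]}$ be the supremum norm on $[a,b]$. For sufficiently differentiable inputs,

$$y^{(j)}=H_j(x,u,\dots,u^{(j-1)})$$

with smooth functions $H_j(x,u_0,\dots,u_{j-1})$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

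Given $k\ge0$, we call (1) *$k$-output-input stable* if there are $N>k$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$|(x(t),\mathbf u^k(t))|\le\beta(|x(0)|,t)+\gamma(\|\mathbf y^N\|_{[0,t]}) \tag{2}$$

along every solution with $u\in\mathcal C^{N-1}$, as long as it exists. The case $k=0$ is output-input stability as defined in [5, 7]. At $t=0$, (2) gives a version of the input-bounding property of [5]:

$$|u_j|\le\beta(|x|,0)+\gamma(|(H_0,\dots,H_N)|),\qquad 0\le j\le k, \tag{3}$$

for all $x,u_0,\dots,u_{N-1}$.

Call a signal *dominated* if it is bounded by an expression like the right-hand side of (2), with $\beta,\gamma$ independent of the trajectory. We use two standard facts.

- A locally bounded function of dominated signals, which vanishes and is continuous at the origin, is dominated.
- Suppose $s\ge0$ satisfies $\dot s\le-s+s_1$ with $s_1$ dominated, and $s(0)$ is bounded by a $\mathcal K_\infty$ function of $|x(0)|+|\mathbf y^N(0)|$. Then $s$ is dominated. (Split the convolution integral at $t/2$.)

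Now fix a smooth system $\dot z=F(z)$. An *operator over $z$* is a linear differential operator $\sum_j s_j(z)D^j$ with smooth coefficients, evaluated along solutions of this system. The first lemma turns differential expressions into outputs.

**Lemma 1** *Let $\zeta$ be a locally Lipschitz vector signal. Let $E$ be an $\mathbb R^m$-valued finite sum of operators over $z$, of order at most $M$, applied to smooth functions of $(z,\zeta)$ that vanish at the origin. Then $E=\sum_{j=0}^M(D+1)^j\varphi_j(z,\zeta)$, where the $\varphi_j$ are smooth, independent of the signals, and zero at the origin. The output of*

$$\dot\eta_0=-\eta_0+\varphi_0,\qquad \dot\eta_j=-\eta_j+\eta_{j-1}+\varphi_j\quad(1\le j\le M),\qquad y=\eta_M \tag{4}$$

*satisfies, in the sense of distributions,*

$$(D+1)^{M+1}y=E,\qquad (D+1)^My=\eta_0+\sum_{j=1}^M(D+1)^{j-1}\varphi_j. \tag{5}$$

PROOF. The operators $s(z)D^j$ and $(D+1)^j\circ s(z)$ differ by an operator over $z$ of lower order. The first claim follows by induction on the order. Successive substitution in (4) gives (5). □

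By a *box* we mean a compact set with smooth coordinates $(\theta,\omega)$, where $0\le\theta\le6\ell$, $|\omega|\le4$ and $0<\ell\le1$, in which $F=\partial/\partial\theta$. A solution *traverses* the box if it runs from $\theta=0$ to $\theta=6\ell$ with $|\omega|\le1$. The next lemma uses a covering of the kind employed by Wilson [13].

**Lemma 2** *Suppose that $\dim z\ge2$, and that the origin is locally asymptotically stable and is the only zero of $F$. Then there are a locally finite family of disjoint boxes, none containing the origin, and $\beta_1\in\mathcal{KL}$ such that*

$$|z(t)|\le\beta_1(|z(0)|,t)$$

*whenever $[0,t]$ contains no complete traversal of a box.*

PROOF. Choose $\varepsilon>0$ such that a $\mathcal{KL}$ estimate holds for $|z(0)|<\varepsilon$. Every point with $|z|\ge\varepsilon$ is the origin of a chart $-\delta\le\theta\le4\delta$, $|\omega|\le2$, in which $F=\partial/\partial\theta$. We may assume that $5\delta<1$, and that the chart has diameter less than $1$ and omits $z=0$. Select a sequence of these charts such that the sets $\{|\theta|<\delta,\ |\omega|<1\}$ cover $\{|z|\ge\varepsilon\}$ and each bounded set meets finitely many charts.

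We place finitely many closed transversal discs in each chart in turn. For $|\bar\omega|\le1$, the segment $\{2\delta\le\theta\le3\delta,\ \omega=\bar\omega\}$ meets the earlier discs in finitely many points. Hence, for some $\epsilon\in(0,1/4)$ and all $\bar\theta$ in some subinterval, the disc $\{\theta=\bar\theta,\ |\omega-\bar\omega|\le4\epsilon\}$ misses them. Finitely many of the balls $|\omega-\bar\omega|<\epsilon$ cover $|\omega|\le1$. Take the corresponding discs, with distinct values of $\bar\theta$.

The resulting discs are disjoint and locally finite. Flowing each one forward for a short time and rescaling $\omega$ produces disjoint boxes. A solution with $|z(0)|\ge\varepsilon$ traverses one of them in time less than $1$, and until then $|z(t)|\le|z(0)|+1\le(1+1/\varepsilon)|z(0)|e^{1-t}$. □

## 3 Singular operators

Fix $k\ge0$. Let $\kappa\in[0,1]$ be a parameter, let $|t|\le1$, and put $r=\sqrt{t^2+\kappa^2}$. We treat two cases together:

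$$\begin{aligned}
&\text{real case:}&& P=r^2D^2+(1-2\sigma)tD+\sigma^2+1,&&\sigma=k+1;\\
&\text{complex case:}&& P=(t+i\kappa)D-\sigma,&&\sigma=k+\tfrac32 .
\end{aligned}$$

The first operator acts on real functions and the second on complex functions. Both are singular only at $r=0$. The *Cauchy data* $\mathbf q$ of a function $q$ are $(q,\dot q)$ in the real case and $q$ in the complex case. A *null solution* is a solution of $P\xi=0$ on an interval where $r>0$. In this section, constants $c$ do not depend on $t$, $\kappa$ or the solution.

**Lemma 3** *There are a Euclidean norm $\langle\cdot\rangle$ on null solutions and a linear differential operator $S$, with coefficients polynomial in $(t,\kappa)$, with the properties below. The order of $S$ is $M=26k+30$ in the real case and $M=4k+7$ in the complex case.*

1. *At each time with $r>0$, $\langle\xi\rangle^2$ is a quadratic form in the Cauchy data, with coefficients smooth in $(t,\kappa)$. For each fixed $j\ge0$,*
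$$|D^j\xi|\le c\,r^{\sigma-j}\langle\xi\rangle,\qquad \langle\xi\rangle\le c\,r^{-\sigma}(|\xi|+r|\dot\xi|).$$
2. *$S(\xi^2)$ is a constant of modulus $\langle\xi\rangle^2$.*
3. *For each fixed $j\ge0$ and $0\le l\le k+1$, we have $|D^lS(t^j\xi)|\le c\,r\langle\xi\rangle$.*
4. *In the complex case with $\kappa=0$, the operator $S$ is real and $S(|\xi|^2)=\operatorname{sgn}(t)\langle\xi\rangle^2$.*

PROOF. In the complex case, put $\tau=t+i\kappa$. The null solutions are $\xi=C\tau^\sigma$, and we set $\langle\xi\rangle=|C|$. Note that $2\sigma$ is an odd integer. Define

$$S=c_0D^{2\sigma}\prod_{j=0}^{2\sigma}(\tau D-\sigma-j).$$

Since $\sigma$ is not an integer, a real $c_0$ can be chosen so that $S\tau^{2\sigma}=1$. Properties 1 and 2 follow, and so does property 4, because $|t|^{2\sigma}=\operatorname{sgn}(t)t^{2\sigma}$. Also $S(t^j\xi)=0$ for $j\le2\sigma$.

In the real case, let $\vartheta$ be a primitive of $1/r$, and put $\Delta=(rD)^2=r^2D^2+tD$. Let $P_j$ be $P$ with $j$ in place of $\sigma$, so that $P_0=\Delta+1$. Define

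$$\xi_0=e^{i\vartheta},\qquad \xi_j=-\frac{r^2\dot\xi_{j-1}+(1-2j)t\,\xi_{j-1}}{j^2+1}.$$

Differentiation shows inductively that $\dot\xi_j=\xi_{j-1}$ and $P_j\xi_j=0$. The recursion also shows that $\xi_\sigma=e^{i\vartheta}\pi$, where $\pi$ is a homogeneous polynomial of degree $\sigma$ in $t$ and $ir$ with real coefficients. The null solutions are therefore $\xi=\operatorname{Re}(Ce^{i\vartheta}\pi)$ with $C\in\mathbb C$. We set

$$\langle\xi\rangle^2=|C|^2=(D^\sigma\xi)^2+(rD^{\sigma+1}\xi)^2. \tag{6}$$

The equation $P\xi=0$ expresses these derivatives through the Cauchy data. Dilations of $(t,\kappa)$ preserve $P$, so the inequalities in property 1 reduce to the compact set $r=1$, where they are clear. Now define

$$S=c_0D^{2\sigma}\prod_{l=1}^{2}\ \prod_{j=-3\sigma}^{3\sigma}\bigl(\Delta-(j+il)^2\bigr).$$

The product is real, since conjugation replaces $j$ by $-j$. The function $e^{\pm il\vartheta}(r+t)^a(r-t)^b$ is an eigenfunction of $rD$ with eigenvalue $a-b\pm il$. Hence $S$ annihilates $e^{\pm i\vartheta}$ and $e^{\pm2i\vartheta}$ times any polynomial of degree at most $3\sigma$ in $(t,r)$. It follows that $S(t^j\xi)=0$ for $j\le2\sigma$, and that $S(\xi^2)=\frac12|C|^2S(|\pi|^2)$.

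The polynomial $|\pi|^2$ is even in $r$, so it is a homogeneous polynomial of degree $2\sigma$ in $(t,\kappa)$. Its $t^{2\sigma}$ coefficient is nonzero, because $\xi_\sigma\not\equiv0$ when $\kappa=0$. Each factor of the product multiplies this coefficient by $4\sigma^2-(j+il)^2\ne0$. A real $c_0$ can thus be chosen to give property 2.

In both cases, property 3 remains to be checked for $j\ge2\sigma+1$. The operator $S$ is homogeneous of degree $-2\sigma$ under dilations. Property 1 then gives the bound $c\,r^{j-\sigma-l}\langle\xi\rangle$, and $j-\sigma-l\ge1$. □

We next attach an amplitude to solutions of $Pq=v$. Put $K=M+k+1$, suppose $v\in\mathcal C^{K+1}$, and write $\mathbf v=(v,\dots,v^{(K+1)})$.

On polynomials in $t$, the operator $P$ is triangular, with nonzero diagonal entries $(j-\sigma)^2+1$ or $j-\sigma$. So for each $s$ there is a unique polynomial $p_s$ such that $Pp_s$ is the Taylor polynomial of $v$ of degree $K$ at $s$. Its coefficients are continuous in $s$ and bounded by $c|\mathbf v(s)|$. If $r(s)>0$, let $\xi_s$ be the null solution with the same Cauchy data at $s$ as $q-p_s$. Then

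$$D^jq(s)=D^j(p_s+\xi_s)(s),\qquad 0\le j\le K+1. \tag{7}$$

The *amplitude* of $q$ is $a(s)=\langle\xi_s\rangle$. Its square is a quadratic form in $\mathbf q,v,\dots,v^{(K)}$, with coefficients smooth where $r>0$.

**Lemma 4** *Wherever $r>0$, and for $0\le j\le k+1$,*

$$|D(a^2)|\le c\,a|\mathbf v|, \tag{8}$$

$$|D^jq|^2+|D^jS(q^2)|\le c\,(a^2+|\mathbf v|^2), \tag{9}$$

$$a^2\le c\,(|S(q^2)|+|\mathbf v|^2). \tag{10}$$

*In the complex case with $\kappa=0$, (9) also holds with $S(|q|^2)$ in place of $S(q^2)$.*

*Suppose further that $\kappa=0$, that $Pq=v$ on both sides of $t=0$, and that $v$ is $\mathcal C^{K+1}$ across $t=0$. Then the limits $a(0\pm)$ exist, and:*

1. *In the real case, if $q$ is $\mathcal C^{K+1}$ across $0$, both limits are zero.*
2. *In the complex case, if $S(q^2)$ extends continuously across $0$, the limits are equal. If $S(|q|^2)$ does, both are zero.*

PROOF. The $s$-derivative of the Taylor polynomial is $v^{(K+1)}(s)(t-s)^K/K!$. Hence $\partial_sp_s$ is $v^{(K+1)}(s)$ times a fixed homogeneous polynomial of degree $K$ in $(t,s,\kappa)$. Differentiating (7) in $s$ for $j=0,1$ shows that the null solution $\partial_s\xi_s$ has the same value and first derivative at $t=s$ as $-\partial_sp_s$. By Lemma 3, $\langle\partial_s\xi_s\rangle\le c\,r^{K-\sigma}|\mathbf v|$. This gives (8) and the existence of one-sided limits.

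The bound on $D^jq$ follows from (7) and $\sigma\ge k+1$. Since $M+j\le K$, at $t=s$ we also have

$$D^jS(q^2)=D^jS(p_s^2)+2D^jS(p_s\xi_s)+D^jS(\xi_s^2). \tag{11}$$

The first term is $O(|\mathbf v|^2)$ and the second is $O(ra|\mathbf v|)$. The third has modulus $a^2$ if $j=0$ and vanishes otherwise. This proves (9) and (10). In the complex case with $\kappa=0$, the conjugate $\bar\xi_s$ is also a null solution, so $|q|^2$ is handled in the same way.

For statement 1, (7) shows that $D^{\sigma+1}\xi_s(s)$ and $D^{\sigma+2}\xi_s(s)$ stay bounded as $s\to0$. The equation $(\Delta+1)D^\sigma\xi_s=0$ gives $D^\sigma\xi_s(s)\to0$, and (6) gives $a(s)\to0$.

For statement 2, take $j=0$ in (11). The first term is continuous across $s=0$ and the second tends to zero. Continuity of $S(q^2)$ therefore implies $a(0+)=a(0-)$. For $S(|q|^2)$ the third term is $\operatorname{sgn}(s)a^2$, so continuity implies $a(0+)^2=-a(0-)^2$. □

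EXAMPLE 1. Take the complex case with $k=0$, $\kappa=0$, $v=0$ and real $q$. On either side of $t=0$ we have $q=C|t|^{3/2}$ with real $C$, and $w=S(q^2)$ equals $\operatorname{sgn}(t)C^2$. A bound on $q$ does not bound $\dot q=3q/(2t)$, but a bound on $w$ bounds both $\dot q$ and $\dot w$. If $w$ is a state variable, it must be continuous, so the solution can pass $t=0$ only if $C=0$. □

## 4 Main result

**Theorem 1** *Let $F$ be a smooth vector field on $\mathbb R^d$ for which the origin is a locally asymptotically stable equilibrium, and let $k\ge0$.*

1. *There is a smooth affine $k$-output-input stable system (1), with $m=2$ and $n=d+52k+65$, whose first $d$ equations are $\dot z=F(z)$.*
2. *There is also such a system with $m=5$ and $n=d+20k+46$ that has the following additional property. Every locally bounded measurable input for which $y\in\mathcal C^N$ agrees almost everywhere with a function that is $\mathcal C^k$ outside a discrete set of times, and (2) holds outside that set.*

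Part 2 shows that the result does not depend on the restriction to differentiable inputs in the definition.

PROOF. We use the real case for part 1 and the complex case for part 2. First append the equation $\dot z_{d+1}=\phi(z)-(1-\phi(z))z_{d+1}$, where $\phi$ is smooth, vanishes near the origin, and equals $1$ at all other zeros of $F$. The origin remains locally asymptotically stable and is now the only equilibrium. We keep the notation $\dot z=F(z)$ for the enlarged system and take the boxes of Lemma 2.

*Step 1: global operators.* Fix a smooth function $\kappa(\omega)\in[0,1]$ that vanishes exactly for $|\omega|\le2$. Let $Z$ be the union, over all boxes, of the two discs

$$\{\theta=\ell,\ |\omega|\le2\},\qquad\{\theta=5\ell,\ |\omega|\le2\}.$$

This set is closed, omits the origin, and is met by each solution at isolated times.

On the slabs $0<\theta<2\ell$ and $4\ell<\theta<6\ell$, with $|\omega|<4$, regard $P$ and $S$ as operators over $z$. To do so, substitute $\kappa(\omega)$ for $\kappa$, and $\theta-\ell$ or $\theta-5\ell$, respectively, for $t$. Since $\dot\theta=1$ and $\dot\omega=0$, Section 3 applies along each solution. Choose smooth cutoffs with values in $[0,1]$ such that:

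- $\chi_0$ is supported in the slabs and equals $1$ near $Z$;
- $\chi$ is supported in the interior of $\{\chi_0=1\}$ and equals $1$ near $Z$;
- $\chi_1$ is supported in the interior of $\{\chi=1,\ \kappa=0\}$ and equals $1$ near $Z\cap\{|\omega|\le1\}$.

Define

$$\begin{aligned}
&\text{real case:}&&\mathcal P=\chi_0P+(1-\chi_0)D^2,&&\mathcal S(q)=\chi S(q^2)\in\mathbb R;\\
&\text{complex case:}&&\mathcal P=\chi_0P+(1-\chi_0)iD,&&\mathcal S(q)=\bigl(\chi S(q^2),\ \chi_1S(|q|^2)\bigr)\in\mathbb C\times\mathbb R .
\end{aligned}$$

The leading coefficient of $\mathcal P$ vanishes exactly on $Z$. In the complex case, this follows by considering first its imaginary part $\chi_0\kappa+1-\chi_0$.

For a solution of $\mathcal Pq=v$, at times when $z\notin Z$, put

$$V=\chi a^2+(1-\chi)|\mathbf q|^2 .$$

There is a function $c(z)$, locally bounded on all of $\mathbb R^{d+1}$, such that

$$\dot V\le c(z)(V+|\mathbf v|^2), \tag{12}$$

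$$|D^jq|^2+|D^j\mathcal S(q)|\le c(z)(V+|\mathbf v|^2),\qquad 0\le j\le k+1. \tag{13}$$

Near $Z$ these follow from Lemma 4. Near any other point $\mathcal P$ is nonsingular, so the left-hand sides are bounded by a multiple of $|\mathbf q|^2+|\mathbf v|^2$. This suffices, because (9) gives $|\mathbf q|^2\le c(V+|\mathbf v|^2)$. We also have, with local constants,

$$V\le c(|\mathcal S(q)|+|\mathbf v|^2)\ \text{ near } Z,\qquad V\le c(|\mathbf q|^2+|\mathbf v|^2)\ \text{ near any other point.} \tag{14}$$

*Step 2: damping.* Choose a smooth $\lambda$ with $2\lambda(z)\ge c(z)+1$, and let $\dot\Lambda=\lambda(z)$. Define

$$\mathcal P_\lambda q=e^{-\Lambda}\mathcal P(e^\Lambda q),\qquad \mathcal S_\lambda(q)=e^{-2\Lambda}\mathcal S(e^\Lambda q).$$

These are obtained by replacing $D$ with $D+\lambda$ and $D+2\lambda$, respectively, so they are again built from operators over $z$. For a solution of $\mathcal P_\lambda q=v$, redefine $V$ as $e^{-2\Lambda}$ times the previous quantity computed for $e^\Lambda q$. Then (13) and (14) hold with $\mathcal S_\lambda$ and new constants, while (12) becomes

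$$\dot V\le-V+c_1(z)|\mathbf v|^2 \tag{15}$$

with $c_1$ locally bounded.

*Step 3: the system.* In each box, let $\xi^*(\theta,\omega)$ solve $\mathcal P_\lambda\xi^*=0$ for $\ell<\theta<5\ell$, with fixed nonzero Cauchy data at $\theta=3\ell$. Let $\psi=\psi_1(\theta)\psi_2(\omega)$ be smooth, where $\psi_1$ equals $0$ for $\theta\le2\ell$ and $1$ for $\theta\ge4\ell$, and $\psi_2$ equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. Put

$$b=R\,\mathcal P_\lambda(\psi\xi^*),$$

with a constant $R$, depending on the box, to be chosen in Step 4. This function is supported in $\{2\ell\le\theta\le4\ell,\ |\omega|\le2\}$. Extension by zero gives a smooth function $b(z)$ that vanishes near the origin.

Our system consists of

$$\dot z=F(z),\qquad (\dot q,\dot w)=u,$$

together with the chain (4) that Lemma 1 assigns to $\zeta=(q,w)$ and

$$E=\bigl(\mathcal P_\lambda q-b(z),\ \mathcal S_\lambda(q)-w\bigr).$$

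Here $(q,w)\in\mathbb R^2$ in the real case, and $(q,w)\in\mathbb C\times(\mathbb C\times\mathbb R)=\mathbb R^5$ in the complex case. The system is smooth, square and affine. Its dimension is $d+1+m(M+2)$, as stated.

Put $N=M+K+2$ and $(\nu_1,\nu_2)=(D+1)^{M+1}y$. By (5),

$$\mathcal P_\lambda q=v:=b(z)+\nu_1,\qquad w=\mathcal S_\lambda(q)-\nu_2. \tag{16}$$

Thus $\mathbf v$ is a smooth function of $(z,\mathbf y^N)$ that vanishes at the origin.

In the real case, consider any input in $\mathcal C^{N-1}$. In the complex case, consider any locally bounded measurable input with $y\in\mathcal C^N$. In the latter case, at times when $z\notin Z$, the first equation in (16) is a nonsingular linear equation with a $\mathcal C^{K+1}$ right-hand side. Hence $q$ is $\mathcal C^{K+2}$ and $w$ is $\mathcal C^{k+1}$ there, which proves the claim about the regularity of $u$.

The last part of Lemma 4 now applies whenever $z$ crosses $Z$. In the real case this is because $q\in\mathcal C^N$. In the complex case it is because $\mathcal S_\lambda(q)=w+\nu_2$ is continuous. In both cases, $V$ extends continuously through every crossing, and $V=0$ at every crossing with $|\omega|\le1$.

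*Step 4: every traversal is visible in the output.* Suppose that $z$ traverses a box $B$ during a time interval $I$. Between the two discs, the function $\tilde q=q-R\psi\xi^*$ satisfies $\mathcal P_\lambda\tilde q=\nu_1$. Let $\tilde V$ be the quantity of Step 2 for $\tilde q$.

Near the first disc $\tilde q=q$, so $\tilde V$ tends to $0$ there. Near the second disc, $\tilde q$ differs from $q$ by the null solution $R\xi^*$, and the amplitude of $q$ tends to zero. Thus $\tilde V$ tends there to $R^2V^*(\omega)$, where $V^*$ is the value of $e^{-2\Lambda}\langle e^\Lambda\xi^*\rangle^2$ at that disc. The function $V^*$ is continuous and positive. Applying (15) to $\tilde q$ gives

$$R^2\min_{|\omega|\le1}V^*(\omega)\le c_B\|\mathbf y^N\|_I^2,$$

where $c_B$ does not depend on $R$. We choose $R$ so large that this implies

$$\|\mathbf y^N\|_I\ge\max_{z\in B}|z|. \tag{17}$$

*Step 5: the estimate.* If $[0,t]$ contains no traversal, Lemma 2 bounds $z(t)$. Otherwise, apply that lemma from the end of the last traversal and use (17). In either case,

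$$|z(t)|\le\beta_1(|z(0)|,t)+\beta_1(\|\mathbf y^N\|_{[0,t]},0).$$

So $z$ is dominated, and hence so is $\mathbf v$.

Next, $V$ is bounded by a $\mathcal K_\infty$ function of $|x|+|\mathbf y^N|$. Near $Z$ we use (14) and $\mathcal S_\lambda(q)=w+\nu_2$. Near other points, (14) shows that it is enough to express $\mathbf q$ as a smooth function of $(x,\mathbf y^N)$ vanishing at the origin. In the complex case $\mathbf q=q$ is part of the state. In the real case, the first component of $\varphi_j$ is zero for $j>2$, and that of $\varphi_2$ is $q$ times the leading coefficient of $\mathcal P$. The second identity in (5) can therefore be solved for $\dot q$ off $Z$.

By continuity, this bound holds at $t=0$ even if $z(0)\in Z$. It now follows from (15) that $V$ is dominated. By (13) and (16), so are $q$, $w$ and their first $k+1$ derivatives, and in particular $\mathbf u^k$. Finally, (4) shows in turn that $\eta_0,\dots,\eta_M$ are dominated. This proves (2) at all times when $z\notin Z$. For $u\in\mathcal C^{N-1}$, it holds at the remaining times by continuity. □

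EXAMPLE 2. Take $F(z)=-z+z^3$ and $k=0$. We obtain an output-input stable affine system with two inputs, two outputs and $66$ states. No input steers it to the origin if $|z(0)|\ge1$, and every solution with $|z(0)|>1$ escapes in finite time. Thus no feedback of any kind stabilizes it globally or semiglobally. Appending integrators $\dot y_j=u_j$ gives examples for every $m\ge2$, whereas none exists for $m=1$ by [7]. □

## 5 Some extensions

By Theorem 1, no fixed number of input derivatives in (2) guarantees stabilizability. A number depending on the dimension does allow the state to be steered to zero, even for nonaffine systems.

**Theorem 2** *Suppose that the smooth square system (1), with $f(0,0)=0$ and $h(0)=0$, is $(2n-1)$-output-input stable. Then there is $\bar\beta\in\mathcal{KL}$ such that every initial state admits a smooth input with*

$$|(x(t),u(t))|\le\bar\beta(|x(0)|,t),\qquad t\ge0.$$

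*These inputs are generated by one smooth dynamic state feedback, whose state is initialized as a smooth function of $x(0)$.*

The proof uses the block lower triangular matrices

$$T_{L,l}=\frac{\partial(H_{L+1},\dots,H_{L+l})}{\partial(u_L,\dots,u_{L+l-1})}.$$

If $u_i$ is given weight $i$, then $H_j$ is a polynomial in $u_1,u_2,\dots$ of weight at most $j-1$. Hence $T_{L,l}$ depends only on $(x,u_0,\dots,u_{l-1})$. In particular, for $L\ge l$ the functions $H_{L+1},\dots,H_{L+l}$ are affine in $(u_L,\dots,u_{L+l-1})$. Write $e=(x,u_0,\dots,u_{n-1})$. We need the following form of Silverman's structure algorithm [9].

**Lemma 5** *There are an open dense set $\Omega$ of points $e$ and locally constant integers $\rho_1\le\rho_2\le\cdots$ on $\Omega$, with $\rho_j=\rho_n$ for $j\ge n$, such that*

$$\operatorname{rank}T_{L,l}=\rho_1+\dots+\rho_l$$

*for all $L,l$, all $e\in\Omega$, and all values of $u_n,u_{n+1},\dots$*

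PROOF. Linearize (1) along a trajectory, with variations $\delta x,\delta u,\delta y$. Start from $Y_0=\delta y$. Given $Y_j=C_j\delta x+J_j\delta u$, with $J_j$ of constant rank $\rho_j$, use invertible row operations to obtain $(\bar Y_j,\hat Y_j)$. Here the coefficient of $\delta u$ has full row rank $\rho_j$ in $\bar Y_j$ and is zero in $\hat Y_j$. Set $Y_{j+1}=(\bar Y_j,D\hat Y_j)$.

For $j\le n$, all coefficients depend only on $e$. Every nonempty open set contains a smaller one on which these steps have constant rank and the spans $\mathcal W_j$ of the components of $\hat Y_0,\dots,\hat Y_j$ have constant dimension. Let $\Omega$ be the union of such sets.

With $\mathcal W_{-1}=0$, we have $\mathcal W_j=\mathcal W_{j-1}$ for some $j\le n$. The span $\mathcal M$ of $\mathcal W_j$ and $\bar Y_j$ contains $Y_0,\dots,Y_j$, and hence $D\mathcal W_j=D\mathcal W_{j-1}\subset\mathcal M$. Elements of $\mathcal M$ that are free of $\delta u$ lie in $\mathcal W_j$. By induction, all later $Y_i$ lie in $\mathcal M$, so $\rho_i=\rho_j$ for $i\ge j$.

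Now let $\delta x(0)=0$ and $\delta u=O(t^L)$. The kernel of $T_{L,l}$ is described by $Y_1=O(t^{L+l})$. The condition $Y_j=O(t^{L+l})$ is equivalent to $Y_{j+1}=O(t^{L+l-1})$ together with the vanishing of the $t^{L+l-1}$ coefficient of $\bar Y_j$. Only these last $\rho_j$ equations involve $\delta u^{(L+l-1)}(0)$, and they do so with full rank. The formula follows by induction. □

PROOF OF THEOREM 2. For $e\in\Omega$, let $W_L$ be the space of vectors $\mu\in\mathbb R^m$ with $(0,\dots,0,\mu)\in\operatorname{im}T_{L,n}$. It depends only on $L$ and $e$, and has dimension $\rho_n$. For $L\ge n$, a change of $u_L,\dots,u_{L+n-1}$ can add any element of $W_L$ to $H_{L+n}$ while preserving the earlier $H_j$.

*Step 1: $\rho_n=m$.* Suppose that $\rho_n<m$ at some $e\in\Omega$, and fix this $e$. By Lemma 5, $\dim\ker T_{n,n}>\dim\ker T_{n+1,n-1}$. Thus $\ker T_{n,n}$ contains a vector with nonzero first block. Along the line it spans, $u_n$ is unbounded and $H_0,\dots,H_{2n}$ are constant.

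Suppose we have a smooth curve along which $u_n$ is unbounded and $H_0,\dots,H_j$ are constant, with $j\ge2n$. Extend it by $u_j=0$. The derivative $\mu$ of $H_{j+1}$ along the curve satisfies $(0,\dots,0,\mu)\in\operatorname{im}T_{n,j+1-n}$. The vectors with this property form a space of dimension $\rho_n$ that contains $W_{j+1-n}$, and hence equals it. So $H_{j+1}$ varies within a translate of $W_{j+1-n}$, and can be made constant without changing $u_n$. Continuing up to $H_N$ contradicts (3). Therefore $W_L=\mathbb R^m$ on $\Omega$.

*Step 2: a uniform bound.* For $n\le L\le2n-1$ and $e$ in a bounded subset of $\Omega$, every $\delta=(\delta_L,\dots,\delta_{L+n-1})$ satisfies

$$|\delta_L|\le c\,|T_{L,n}(e)\delta|. \tag{18}$$

Indeed, let $|T_{L,n}\delta|\le1$. At the point $(e,0,\dots,0,\delta)$, the values $H_0,\dots,H_{L+n}$ are uniformly bounded. By Step 1, the remaining $H_j$ with $j\le N$ can be set to zero without changing $u_L$. Then (3) bounds $\delta_L$, and (18) follows by homogeneity. By continuity it also holds off $\Omega$.

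*Step 3: a smooth inverse.* Let $e\in\Omega$ and $\mu\in\operatorname{im}T_{n,n}(e)$. By Step 1, we can solve $T_{n,2n-1}\delta=(\mu,0)$, with the matrix evaluated at $(e,0,\dots,0)$. Applying (18) for $L=n,\dots,2n-1$ in turn gives $|(\delta_n,\dots,\delta_{2n-1})|\le c|\mu|$.

Thus the nonzero singular values of $T_{n,n}$ are bounded below on bounded subsets of $\Omega$. By density and continuity, $T_{n,n}$ has constant rank everywhere, so its pseudoinverse is smooth. Let $(\Phi_1,\dots,\Phi_n)$ be the first block row of the pseudoinverse. Kernel vectors have zero first block by (18), so we obtain the identity

$$u_n=\alpha(e)+\sum_{j=1}^n\Phi_j(e)H_{n+j} \tag{19}$$

with $\alpha$ smooth. This is a least squares completion of the kind studied in [2].

*Step 4: tracking.* Put $Q=\sum_j\Phi_j(e)D^{n+j}$, where now $e=(x,\mathbf u^{n-1})$. Consider the controller

$$u^{(n)}=\alpha(e)+Qy_d,\qquad (D+1)^{3n}y_d=0,$$

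with $\mathbf u^{n-1}(0)=0$ and $y_d^{(j)}(0)=H_j(x(0),0,\dots,0)$ for $j<3n$. The zero-input trajectory satisfies (19), and its output agrees with $y_d$ to order $3n-1$ at $t=0$. Repeated differentiation therefore gives $\mathbf u^{2n-1}(0)=0$. Hence $y-y_d$ and its first $2n$ derivatives vanish at $t=0$. Moreover, (19) gives $Q(y-y_d)=0$.

To deduce that $y=y_d$, linearize (19) and consider variations with $\delta e(0)=0$. At $t=0$, the map

$$(\delta u^{(n)},\dots,\delta u^{(2n-1)})\mapsto(Q\delta y,\dots,D^{n-1}Q\delta y)$$

is triangular with identity diagonal. Thus $\delta y^{(2n)}=\sum_{i<n}\Theta_iD^iQ\,\delta y$ at $t=0$, with matrices $\Theta_i$ smooth in $x$ and finitely many input derivatives.

For $e\in\Omega$, Step 1 lets us prescribe the derivatives of $\delta y$ of orders $2n,\dots,3n-1$ arbitrarily, with the lower ones zero. Comparing coefficients gives

$$\sum_{i<n}\Theta_iD^iQ=D^{2n}+\text{terms of lower order}.$$

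By continuity, this holds for every $e$. So $y-y_d$ solves a nonsingular homogeneous linear equation with zero initial data, and $y=y_d$.

Now (2) bounds $e$, so the solution exists for all $t\ge0$. Since $H_j(0,\dots,0)=0$, we have $|\mathbf y^N(t)|\le\gamma_1(|x(0)|)\exp(-t/2)$ for some $\gamma_1\in\mathcal K_\infty$. Applying (2) on $[0,t/2]$ and then on $[t/2,t]$ yields $\bar\beta$. □

Let $k^*(n)$ be the least $k$ such that every square affine $k$-output-input stable system (1) with $n$ states can be steered asymptotically to the origin from every initial state. Apply part 2 of Theorem 1 to the vector field of Example 2, appending stable states if necessary. Together with Theorem 2, this gives

$$\frac{n-47}{20}<k^*(n)\le2n-1.$$

Several questions remain. The function $\kappa$ in our construction vanishes on an open set, so Theorem 1 does not settle the analytic case. Our examples are regular near the origin, and we do not know whether output-input stability of a square affine system implies local stabilizability. We also do not know whether part 2 of Theorem 1 holds with fewer than five inputs.

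## References

[1] C. I. Byrnes and A. Isidori. Asymptotic stabilization of minimum phase nonlinear systems. *IEEE Trans. Automat. Control*, 36, 1991.

[2] S. L. Campbell. Least squares completions for nonlinear differential algebraic equations. *Numer. Math.*, 65, 1993.

[3] R. M. Hirschorn. Invertibility of multivariable nonlinear control systems. *IEEE Trans. Automat. Control*, 24, 1979.

[4] H. Joris. Une $\mathcal C^\infty$-application non-immersive qui possède la propriété universelle des immersions. *Arch. Math.*, 39, 1982.

[5] D. Liberzon. On the output-input stability property for multivariable nonlinear control systems. arXiv preprint, May 2002.

[6] D. Liberzon. Output-input stability implies feedback stabilization. *Systems Control Lett.*, 53, 2004.

[7] D. Liberzon, A. S. Morse, and E. D. Sontag. Output-input stability and minimum-phase nonlinear systems. *IEEE Trans. Automat. Control*, 47, 2002. arXiv:math/0006133.

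[8] Z. Liu. Global output lifting and surjectivity in invertible nonlinear MIMO systems. arXiv:2610.00160, 2026.

[9] L. M. Silverman. Inversion of multivariable linear systems. *IEEE Trans. Automat. Control*, 14, 1969.

[10] S. N. Singh. A modified algorithm for invertibility in nonlinear systems. *IEEE Trans. Automat. Control*, 26, 1981.

[11] L. Wang, A. Isidori, L. Marconi, and H. Su. Stabilization by output feedback of multivariable invertible nonlinear systems. *IEEE Trans. Automat. Control*, 62, 2017.

[12] L. Wang, A. Isidori, and H. Su. Global stabilization of a class of invertible MIMO nonlinear systems. *IEEE Trans. Automat. Control*, 60, 2015.

[13] F. W. Wilson. On the minimal sets of non-singular vector fields. *Ann. of Math.*, 84, 1966.
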